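# Unknowns per electrode: sharp limits of support Oracles in planar Electrical Impedance Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing suggests that an $s$-sparse conductivity on $n$ nodes might be recovered from about $\sqrt{s\log n}$ electrodes, especially when an Oracle supplies its support. We determine what such a reduction costs in stability. We use the planar complete electrode model with $p$ electrode arcs, conductivities in a fixed range, and data errors measured relative to the dissipated power. On every set of $s$ nodes of a shape-regular mesh, the Lipschitz stability constant is at least $c\,e^{cs/p}$, whatever the positions, sizes and contact impedances of the electrodes. Explicit examples on a square attain this bound, up to the values of the constants, for large $p$ and all $s\le cp^2$. We also show that the data of all admissible conductivities have $\varepsilon$-entropy at most $Cp\log^2(p/\varepsilon)$, and that the examples attain this order for $e^{-p}\le\varepsilon\le1/p$. As a consequence, the instability extends, with a loss of $p^3$, to arbitrary continuous $s$-parameter priors.

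## 1 Introduction

Compressed sensing (CS) recovers an $s$-sparse vector of $\mathbb R^n$ from $O(s\log n)$ suitable linear measurements, with an error proportional to the noise [7]. Lazzaro, Morigi and Ratti [15] brought this point of view to nonlinear Electrical Impedance Tomography (EIT). There the data are
$$
\Lambda^\delta=\Phi(\sigma^\dagger)+\eta\in\mathbb R^m,\qquad |\eta|\le\delta, \tag{1}
$$
and the conductivity $\sigma^\dagger$ differs from a known background at $s$ of the $n$ nodes of a mesh. A trained network, the *Oracle*, predicts the mask of active nodes, and a proximal gradient method is run on that mask.

Their error bounds rest on a Restricted Isometry Property (RIP) of the Jacobian $J_\Phi$, whose lower constant $\alpha$ is not quantified. With the aim of using fewer electrodes, they ask whether a relation such as $m\approx s\log n$ holds in EIT, and they explore the question numerically. Since $p$ electrodes give $m_p=p(p-1)/2$ independent measurements, this relation would allow $p\approx\sqrt{s\log n}$.

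We study the most that an Oracle could achieve. The mask is exact, it may be the most favourable one of its size, and the electrodes may be placed with knowledge of it. In the planar setting of Section 3, we prove three results.

* **Theorem 1.** On a shape-regular mesh, every mask of $s$ nodes has stability constant at least $c\,e^{cs/p}$. A bounded constant therefore requires $p\gtrsim s$, that is, $m_p\gtrsim s^2$. The choice $m_p\approx s\log n$ costs a factor $\exp(c\sqrt{s/\log n})$.
* **Theorem 2.** The set of all data has $\varepsilon$-entropy $O(p\log^2(p/\varepsilon))$, although it lies in a space of dimension $m_p$. Hence, up to a factor $p^3$, the same instability affects every continuous $s$-parameter prior, including wavelet and learned ones.
* **Theorem 3.** For large $p$, both bounds are attained on a square up to constants: the first for $s\le cp^2$, the second for $e^{-p}\le\varepsilon\le1/p$.

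Section 2 reviews the literature and Section 3 fixes the model. Sections 4, 5 and 6 contain the three theorems, and Section 7 discusses their scope. The longer auxiliary proofs are in the Appendix.

## 2 Related works

Lechleiter and Rieder [16] proved local injectivity for sufficiently many electrodes, and Harrach [13] proved Lipschitz stability. Neither result has explicit constants. Alberti, Aroua, Felisi and Santacesaria [2] recently showed that in the plane $O(\log C_{\mathcal M})$ electrodes suffice, where $C_{\mathcal M}$ is the full-data stability constant and the conductivity is known near an analytic boundary. Their necessary condition on the number of current patterns is a dimension count. For electrodes this count reads $m_p\ge s$, and we know of no stronger earlier condition valid for all masks.

CS bounds for linearized EIT with continuum data appear in [4]. In [3], $2s+1$ random scalar measurements are shown to identify an $s$-dimensional identifiable analytic model, without a stability estimate.

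Exponential instability goes back to Mandache [18]; see also [10, 14, 20]. The closest result is due to Sarieddine and Jimenez [21]. For planar perturbations in a fixed interior set, they find of order $\log^2(1/\varepsilon)$ linearized singular values above $\varepsilon$, and nonlinear entropy of order $\log^3(1/\varepsilon)$. On such a set this gives the instability $e^{c\sqrt s}$, which is stronger than ours when $s\ll p^2$. However, its constants depend on the interior set, and Theorem 3 shows that it fails for general masks. Our bounds hold up to the boundary, where the number of electrodes becomes the limiting factor. The information content of electrode data was studied in a Gaussian model in [1].

On the positive side, Garde and Hyvönen [11] obtained the sharp stability constant, exponential in $K$, for the linearized continuum problem with $K+1$ radial levels and arbitrarily many angular frequencies. Theorem 3 exhibits the same mechanism for nodal masks, electrodes and the nonlinear map.

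Several of our tools are borrowed.

* Iterated Caccioppoli inequalities and local approximation spaces come from [5, 6]. The sharp interior approximation rate is a theorem of Hauck, Ma and Peterseim, quoted in [21, proof of Lemma 5]. Our Lemma 2 is a version that holds up to the electrodes, proved by a comparison of determinants in the style of [17].
* Decompositions into annuli are used in [12].
* The Borsuk–Ulam theorem is used as in nonlinear approximation [9]. The grid argument in Theorem 2(b) is of Federer–Fleming type.
* Expansions for small inclusions are classical [8]. We prove the uniform version that we need.

## 3 EIT Forward and Inverse models

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Fix $0<c_0<1<c_1$ and put
$$
\Sigma=\{\sigma\in L^\infty(\Omega):c_0\le\sigma\le c_1\}.
$$
The electrodes $E_1,\dots,E_p$, with $p\ge2$, are disjoint nonempty open arcs of $\partial\Omega$. Their contact impedances $z_j>0$ are arbitrary. On $Y=H^1(\Omega)\times\{U\in\mathbb R^p:U_p=0\}$, define
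$$
a_\sigma\big((u,U),(v,V)\big)=\int_\Omega\sigma\nabla u\cdot\nabla v+\sum_j\frac1{z_j}\int_{E_j}(u-U_j)(v-V_j).
$$
Let $\mathcal E_p=\{I\in\mathbb R^p:\sum_j I_j=0\}$. For each $I\in\mathcal E_p$, the complete electrode model has a unique solution $y_I^\sigma=(u_I^\sigma,U_I^\sigma)\in Y$ [22], characterized by
$$
a_\sigma\big(y_I^\sigma,(v,V)\big)=I\cdot V\qquad\text{for all }(v,V)\in Y. \tag{2}
$$
All measurements are encoded in the symmetric form
$$
\Lambda_\sigma(I,I')=I'\cdot U_I^\sigma=a_\sigma(y_I^\sigma,y_{I'}^\sigma).
$$

We measure currents and data errors relative to the power dissipated at conductivity $1$:
$$
\|I\|^2=\Lambda_1(I,I),\qquad \|M\|_*=\sup_{I,I'\ne0}\frac{|M(I,I')|}{\|I\|\,\|I'\|}.
$$
The number $\Lambda_\sigma(I,I)$ is the squared norm of the functional $(v,V)\mapsto I\cdot V$ with respect to $a_\sigma$. Hence
$$
c_1^{-1}\|I\|^2\le\Lambda_\sigma(I,I)\le c_0^{-1}\|I\|^2.
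$$
Subtracting the equations (2) for $\sigma,\tau\in\Sigma$ gives
$$
(\Lambda_\tau-\Lambda_\sigma)(I,I')=\int_\Omega(\sigma-\tau)\nabla u_I^\sigma\cdot\nabla u_{I'}^\tau,
\qquad
\|\nabla u_I^\sigma-\nabla u_I^\tau\|_{L^2}\le C\|\sigma-\tau\|_\infty\|I\|. \tag{3}
$$

A measurement protocol is a map $\Phi(\sigma)=(\Lambda_\sigma(I^{(k)},I'^{(k)}))_{k=1}^m$ with nonzero patterns. In the Euclidean norm $|\cdot|$ it satisfies
$$
|\Phi(\sigma)-\Phi(\tau)|\le\Theta\,\|\Lambda_\sigma-\Lambda_\tau\|_*,\qquad
\Theta^2=\sum_k\|I^{(k)}\|^2\|I'^{(k)}\|^2. \tag{4}
$$
Instability in $\|\cdot\|_*$ therefore passes to every protocol, with $\Theta$ as the scale of the signal.

Whenever a mesh is mentioned, $\Omega$ is a polygon with a conforming triangulation whose angles are at least $\vartheta>0$. Its piecewise affine nodal basis is $\phi_1,\dots,\phi_n$. A *mask* is a set $S$ of $s\ge1$ nodes. Put
$$
W_S=\operatorname{span}\{\phi_i:i\in S\},\qquad K_S=(1+W_S)\cap\Sigma.
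$$
This is the Oracle constraint set of [15], with background $1$. Its stability constant is
$$
\kappa(S)=\sup_{\sigma\ne\tau\in K_S}\frac{\|\sigma-\tau\|_\infty}{\|\Lambda_\sigma-\Lambda_\tau\|_*}\in(0,\infty].
$$
We write $\kappa(S,t)$ for the same supremum restricted to $\|\sigma-1\|_\infty,\|\tau-1\|_\infty\le t$. Thus $\kappa(S,t)\le\kappa(S)$.

Constants $c,C>0$ depend only on $\Omega,c_0,c_1$ and, when there is a mesh, on $\vartheta$. They never depend on the electrodes, on $n$ or on the mask.

We use two standard properties of Lipschitz domains.

**(G1)** The length of $\partial\Omega$ inside any disc of radius $r$ is at most $C_\Omega r$.

**(G2)** Let $G\subset\mathbb R^2$ meet $k$ squares of a grid of step $h$, and let $G'$ be its $C_\Omega h$-neighbourhood. Then, on a subspace of $H^1(\Omega)$ of codimension at most $k$,
$$
\|u\|_{L^2(G\cap\Omega)}\le C_\Omega h\,\|\nabla u\|_{L^2(G'\cap\Omega)}.
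$$

To obtain (G2), choose a point $x\in G\cap\Omega$ in each square that contains one, and require $u$ to have mean zero on $B(x,2h)\cap\Omega$. Then add the local Poincaré inequalities. Their right-hand sides are taken over the sets $B(x,Ch)\cap\Omega$, which have bounded overlap.

## 4 A lower bound for Oracle-based recovery

A *ring* is a set $A=\{x:r\le|x-a|\le r'\}$ with $0\le r<r'\le\infty$. In particular, discs are rings. For $\lambda\ge1$, put
$$
\lambda A=\{x:r/\lambda\le|x-a|\le\lambda r'\}.
$$
The *edge radii* of $A$ are those of $r,r'$ that lie in $(0,\infty)$. For fixed $\sigma$, the power dissipated in a set $G$ by $(u,U)=y_I^\sigma$ is
$$
e_I(G)=\int_{G\cap\Omega}\sigma|\nabla u|^2+\sum_j\frac1{z_j}\int_{G\cap E_j}(u-U_j)^2.
$$

The next two lemmas split the body into $O(p/L)$ regions. At precision $e^{-L}$, each region is reached by only $O(L)$ current patterns, and so contributes only $O(L^2)$ data. Both lemmas are proved in Appendix A.

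**Lemma 1.** *Let $1\le L\le p$ be an integer. There is a family $\mathcal A$ of rings covering $\mathbb R^2$, independent of the conductivity, with the following properties.*

*(a) At most $Cp/L$ pairs $(A,A')$, including those with $A=A'$, satisfy $2A\cap2A'\ne\emptyset$.*

*(b) Each $4A$ meets at most $CL$ electrodes.*

*(c) There is a Lipschitz partition of unity $0\le\chi_A\le1$, with $\chi_A=0$ outside $2A$, such that for each $A$*
$$
\|u\nabla\chi_A\|_{L^2(\Omega)}\le C\|\nabla u\|_{L^2(3A\cap\Omega)}
$$
*on a subspace of $H^1(\Omega)$ of codimension at most $C$.*

**Lemma 2.** *Let $\sigma\in\Sigma$, let $L\ge1$ be an integer, and let $A$ be a ring such that $4A$ meets $k$ electrodes. There is a subspace $\mathcal N\subset\mathcal E_p$ of codimension at most $k+CL$ such that, for $I\in\mathcal N$, the voltages of these $k$ electrodes vanish and*
$$
e_I(3A)\le e^{-2L}\Lambda_\sigma(I,I).
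$$

**Theorem 1.** *There is $C_1=C_1(\Omega,c_0,c_1,\vartheta)\ge1$ with the following property. Let $L\ge1$ be an integer and let $S$ be a mask with $s\ge C_1pL$. Let $t>0$, and let $\sigma_0$ be measurable with $c_0+t\le\sigma_0\le c_1-t$. Then there is $\theta\in W_S$, with at most $C_1L^2$ nonzero nodal values, such that*
$$
\|\theta\|_\infty=t,\qquad \|\Lambda_{\sigma_0+\theta}-\Lambda_{\sigma_0-\theta}\|_*\le C_1\,t\,e^{-L}. \tag{5}
$$
*Moreover, for every mask and every $t>0$,*
$$
\kappa(S)\ge\kappa(S,t)\ge c\,e^{cs/p}. \tag{6}
$$

*Proof.* Suppose first that $L\le p$. By Lemma 1(a), some ring $A\in\mathcal A$ contains at least $sL/(Cp)\ge C_1L^2/C$ nodes of $S$.

All but $C$ of these nodes satisfy $\operatorname{supp}\phi_i\subset3A$. Indeed, consider a triangle that meets $A$ and leaves $3A$. For some edge radius $\varrho$, it meets $\overline B(a,\varrho)$ and has diameter at least $\varrho/2$. By the angle condition it occupies an area of at least $c\varrho^2$ in $B(a,2\varrho)$. Hence there are at most $C$ such triangles.

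Take $\mathcal N$ from Lemma 2 for $\sigma_0$ and $A$, and let $\mathcal M$ be its $\Lambda_{\sigma_0}$-orthogonal complement. By Lemma 1(b), $N=\dim\mathcal M\le CL$. If $C_1$ is large enough, we can choose $S'\subset S$ such that
$$
|S'|=N(N+1)/2+1\le C_1L^2,\qquad \operatorname{supp}\phi_i\subset3A\quad(i\in S').
$$

Write $\Delta_\theta=\Lambda_{\sigma_0+\theta}-\Lambda_{\sigma_0-\theta}$. The map $\theta\mapsto\Delta_\theta|_{\mathcal M\times\mathcal M}$ is odd and continuous on the sphere $\{\theta\in W_{S'}:\|\theta\|_\infty=t\}$. Its target has dimension $|S'|-1$. By the Borsuk–Ulam theorem, it vanishes at some $\theta$.

For $I\in\mathcal N$ and any $I'$, identity (3) and Lemma 2 give
$$
|(\Lambda_{\sigma_0\pm\theta}-\Lambda_{\sigma_0})(I,I')|
\le t\,\|\nabla u_I^{\sigma_0}\|_{L^2(3A\cap\Omega)}\|\nabla u_{I'}^{\sigma_0\pm\theta}\|_{L^2(\Omega)}
\le Cte^{-L}\|I\|\,\|I'\|.
$$
Decomposing both arguments of $\Delta_\theta$ along $\mathcal M\oplus\mathcal N$ proves (5).

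If $L>p$, take $\mathcal M=\mathcal E_p$ and any $m_p+1\le L^2$ nodes of $S$. The Borsuk–Ulam argument then gives $\Delta_\theta=0$.

Finally, put $t_0=\min\{1-c_0,c_1-1\}$. For every mask and every $0<t\le t_0$ there is $\theta\in W_S$ with
$$
\|\theta\|_\infty=t,\qquad\|\Lambda_{1+\theta}-\Lambda_{1-\theta}\|_*\le Cte^{-cs/p}. \tag{7}
$$
If $s\ge C_1p$, this is (5) with $L=\lfloor s/(C_1p)\rfloor$. Otherwise it follows directly from (3). This proves (6). ∎

The conductivities $1+\theta$ and $1-\theta$ have the same active nodes, so an exact Oracle returns the same mask for both. In the framework of [15], this has the following consequences.

**Corollary 1.** *Let $\Phi$ be any protocol and $S$ any mask.*

*(a) If $\alpha|\theta|^2\le|J_\Phi(1)\theta|^2$ for all nodal vectors $\theta$ supported in $S$, then $\alpha\le C\Theta^2e^{-cs/p}$.*

*(b) Every reconstruction method for (1), even one given the exact support, has worst-case $L^\infty$ error over $\sigma^\dagger\in K_S$ at least*
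$$
c\min\{1,\;e^{cs/p}\,\delta/\Theta\}.
$$

*(c) Let $\bar\kappa\ge2$. If every mask with at most $C\log^2\bar\kappa$ nodes has stability constant at most $\bar\kappa$, then $p\ge cn/\log\bar\kappa$.*

*Proof.* By (3), $\Phi(1+\theta)-\Phi(1-\theta)=2J_\Phi(1)\theta+O(\Theta t^2)$ for the functions in (7). Their nodal vectors satisfy $|\theta|\ge t$. Using (4) and letting $t\to0$ gives (a).

For (b), choose the largest $t\le t_0$ with $C\Theta te^{-cs/p}\le2\delta$. The midpoint of $\Phi(1+\theta)$ and $\Phi(1-\theta)$ is an admissible datum for both conductivities. The error is at least $t$ for one of them.

For (c), put $L=\lceil\log(C_1\bar\kappa)\rceil\le C\log\bar\kappa$. If $n\ge C_1pL$, apply Theorem 1 to the set of all nodes. It produces a mask of at most $C_1L^2$ nodes whose constant is at least $2e^L/C_1>\bar\kappa$, a contradiction. ∎

By part (c), a guarantee that is uniform over sparse supports requires, at fixed stability, a number of electrodes proportional to the total number $n$ of nodes.

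**Remark 1.** In [15] the forward map is a finite element approximation of (2). At any fixed conductivity, its values and its Jacobian converge to the exact ones as the computational mesh is refined. Therefore (5), for the pair constructed above, and Corollary 1(a) also hold for all sufficiently fine computational meshes, with doubled prefactors.

## 5 Entropy of the data and general priors

One might hope to avoid Theorem 1 by replacing nodal sparsity with another prior. The next result involves no mesh. Let $H(\varepsilon)$ be the logarithm of the least number of closed $\|\cdot\|_*$-balls of radius $\varepsilon$ that cover $\{\Lambda_\sigma:\sigma\in\Sigma\}$.

**Theorem 2.** *(a) For $0<\varepsilon\le1$ and $\ell=\log(p/\varepsilon)$,*
$$
H(\varepsilon)\le C\,p\,\ell\,\min\{p,\ell\}. \tag{8}
$$

*(b) Let $G:\mathbb S^{s-1}\to\Sigma$ be continuous for the $L^1$ norm. Then there is $\omega\in\mathbb S^{s-1}$ such that*
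$$
\|\Lambda_{G(\omega)}-\Lambda_{G(-\omega)}\|_*\le Cp^3e^{-cs/p}.
$$

For instance, $G$ may parametrize the sphere of radius $t_0$ around $1$ in any $s$-dimensional subspace of $L^\infty$. It may also be the restriction of a generative model to a sphere in its latent space.

The proof uses Warren's theorem [23], in the form given in [19]: *$M$ real polynomials of degree at most $D\ge1$ in $k$ variables realize at most $(CDM)^k$ sign patterns in $\{-1,0,1\}^M$, where $C$ is absolute.*

*Proof.* Fix a $\Lambda_1$-orthonormal basis of $\mathcal E_p$, and identify a symmetric form with the vector $x\in\mathbb R^{m_p}$ of its upper triangular entries. Then
$$
|x|_\infty\le\|x\|_*\le p|x|_\infty,
$$
and all data lie in $[-C,C]^{m_p}$.

**(a)** Put $L=\lceil C_2\ell\rceil$, with $C_2\ge1$ large. If $L>p$, covering this cube directly gives (8). Assume therefore that $L\le p$, and take $\mathcal A$ from Lemma 1.

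Fix $\sigma\in\Sigma$. For each $A$, take the subspace of Lemma 2 and impose on $u_I^\sigma$ the further conditions of Lemma 1(c). This gives a subspace $\mathcal N_A$ of codimension at most an integer $N\le CL$, independent of $A$ and $\sigma$, on which
$$
a_\sigma\big((\chi_Au_I^\sigma,0),(\chi_Au_I^\sigma,0)\big)\le Ce_I(3A)\le Ce^{-2L}\|I\|^2.
$$
Let $P_A$ be the $\Lambda_\sigma$-orthogonal projection onto the complement of $\mathcal N_A$, and set
$$
X_A=\{\chi_Au^\sigma_{P_AI}:I\in\mathcal E_p\}.
$$
Let $\widetilde\Lambda_\sigma$ be the form obtained by solving (2) in the Galerkin space $(\sum_AX_A)\times\{U:U_p=0\}$.

The number $(\Lambda_\sigma-\widetilde\Lambda_\sigma)(I,I)$ is the squared $a_\sigma$-distance from $y_I^\sigma$ to this space. Moreover,
$$
u_I^\sigma-\sum_A\chi_Au^\sigma_{P_AI}=\sum_A\chi_Au^\sigma_{I-P_AI}.
$$
Hence, if $C_2$ is large enough,
$$
\|\Lambda_\sigma-\widetilde\Lambda_\sigma\|_*\le Cp^2e^{-2L}\le\varepsilon/4. \tag{9}
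$$

Choose $N$ functions spanning each $X_A$, and discard some of them to obtain a basis of $\sum_AX_A$. Adjoin the $p-1$ coordinate vectors for the voltages. Let $\mathsf K$ be the Gram matrix for $a_\sigma$, with rows and columns of the identity in the discarded positions. It is positive definite, has size at most $Cp$, and satisfies
$$
\widetilde\Lambda_\sigma(I,I')=(0,I'_1,\dots,I'_{p-1})\,\mathsf K^{-1}\,(0,I_1,\dots,I_{p-1})^T.
$$

Although the basis depends on $\sigma$, the nonzero entries of $\mathsf K$ lie in a set of positions that does not. This set consists of

* the diagonal;
* the blocks $(A,A')$ with $2A\cap2A'\ne\emptyset$;
* the blocks $(A,j)$ and $(j,A)$ with $2A\cap E_j\ne\emptyset$.

By Lemma 1, there are $k\le C(p/L)L^2=CpL$ such positions. By Cramer's rule, the coordinates of $\widetilde\Lambda_\sigma$ are $f_i(\mathsf K)/\det\mathsf K$, where the $f_i$ are fixed polynomials of degree at most $Cp$ in these $k$ entries.

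Put $h=\varepsilon/(2p)$ and consider the polynomials
$$
f_i-jh\det\mathsf K,\qquad 1\le i\le m_p,\quad j\in\mathbb Z,\ |j|\le C/h.
$$
There are at most $Cp^3/\varepsilon$ of them. If two conductivities give the same signs, their Galerkin forms differ by at most $h$ in each coordinate. By (9), their exact data then differ by at most $\varepsilon$. Warren's theorem gives
$$
H(\varepsilon)\le k\log(Cp^4/\varepsilon)\le Cp\ell^2.
$$
Since $\ell\le L\le p$, this is (8).

**(b)** By (a), there is $C_3\ge1$ such that $H(e^{-b})\le C_3pb^2$ whenever $b\ge\log p$. Take $b=s/(8C_3p)$. If $b<\log p$, the assertion follows from the boundedness of the data. Otherwise put
$$
\varepsilon=e^{-b},\qquad k=\lceil2C_3pb\rceil\le s/2,\qquad h=8m_p\sqrt\varepsilon.
$$
The data are covered by at most $\varepsilon^{-k/2}$ balls of radius $\varepsilon$.

Choose $w$ uniformly in $[0,h)^{m_p}$. Call coordinate $i$ of a centre *bad* if it lies within $2\varepsilon$ of $w_i+h\mathbb Z$. The probability that some centre has at least $k$ bad coordinates is at most
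$$
\varepsilon^{-k/2}\,m_p^k\,(4\varepsilon/h)^k=2^{-k}<1.
$$
Fix a $w$ for which this does not happen.

Let $g_i:\mathbb R\to\mathbb R$ be the continuous function that equals $j$ on $[w_i+jh+\varepsilon,\,w_i+(j+1)h-\varepsilon]$ for each $j\in\mathbb Z$, and is affine in between. Apply these functions coordinatewise to define $g:\mathbb R^{m_p}\to\mathbb R^{m_p}$. Every $g(\Lambda_\sigma)$ has at most $k-1$ non-integer coordinates. Also, $g(x)=g(x')$ implies $|x-x'|_\infty\le h$.

Each difference $g(\Lambda_\sigma)-g(\Lambda_\tau)$ therefore lies in the span of one integer vector and at most $2k-2$ coordinate vectors. There are countably many such spans, so a generic linear map $T:\mathbb R^{m_p}\to\mathbb R^{2k-1}$ is injective on all of them.

By (3) and dominated convergence, $\omega\mapsto Tg(\Lambda_{G(\omega)})$ is continuous. Since $2k-1\le s-1$, the Borsuk–Ulam theorem gives an antipodal pair with the same image. For that pair $g(\Lambda_{G(\omega)})=g(\Lambda_{G(-\omega)})$, and hence
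$$
\|\Lambda_{G(\omega)}-\Lambda_{G(-\omega)}\|_*\le ph\le4p^3e^{-b/2}.\qquad∎
$$

## 6 Some explicit masks attaining the bounds

**Theorem 3.** *Let $\Omega$ be the unit square. There are $c,C>0$, depending only on $c_0,c_1$, with the following property. For every $p\ge C$ there are $p$ equal, equally spaced electrodes on one side, with a common contact impedance comparable to $1/p$, such that:*

*(a) For every $1\le s\le cp^2$, there are a uniform mesh with $n\le Cp^2$ and a mask of $s$ nodes with*
$$
\kappa(S,t)\le e^{C(1+s/p)}\qquad\text{for }0<t\le e^{-C(1+s/p)}.
$$

*(b) For every $1\le s\le cp^2$, there are a uniform mesh with $n\le p^2e^{C(1+s/p)}$ and a mask of $s$ nodes with*
$$
\kappa(S)\le e^{C(1+s/p)}.
$$

*(c) For $0<\varepsilon\le1/p$ and $\ell=\log(p/\varepsilon)$, one has $H(\varepsilon)\ge c\,p\,\ell\min\{p,\ell\}$.*

*All triangles of these meshes are right isosceles.*

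Part (a) matches (6) for small perturbations, on a mesh comparable to the electrode spacing. Part (b) matches it on the whole box $[c_0,c_1]^S$, using a finer mesh.

To describe the construction, fix a large integer $\mu_0$ and put
$$
P=\lfloor p/\mu_0\rfloor,\qquad \mu=p/P\in[\mu_0,2\mu_0].
$$
We work on $\Omega=(0,P)^2$ with $z_j=1$. Scaling to the unit square changes $z_j$ to $1/P$ and leaves the data unchanged. The electrodes lie on the bottom side, with centres $t_j=(j-\frac12)/\mu$ and length $1/(2\mu)$. In this section and in Appendix B, constants are independent of $P$.

For an integer $1\le L\le P/\mu$, consider the $PL$ points
$$
a_{jl}=(x_j,y_l)=\big(j-\tfrac12,\;L+l+\tfrac12\big),\qquad 1\le j\le P,\quad 0\le l<L.
$$
We abbreviate $(j,l)$ by $i$. The discs $B_i=B(a_i,\frac12)$ are disjoint. Write $u_I=u_I^1$, and let $\varphi$ be a probability measure on $\overline B(0,\frac1{100})$ that is even in the first coordinate. Define
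$$
\mathcal B^\varphi_\theta(I,I')=\sum_i\theta_i\int(\nabla u_I\cdot\nabla u_{I'})(a_i+w)\,d\varphi(w).
$$

**Proposition 1.** *There are absolute constants $\mu_0$ and $C_4$ such that, for all $L$ and $\varphi$ as above,*
$$
|\theta|_\infty\le e^{C_4L}\|\mathcal B^\varphi_\theta\|_*\qquad\text{for all }\theta\in\mathbb R^{PL}.
$$

The proof is in Appendix B.

*Proof of Theorem 3.* Let $h=1/\nu$, with $\nu\ge101$ odd. Divide $\Omega$ into squares of side $h$ and cut each along both diagonals. Every $a_i$ is the centre of one of these squares, denoted $Q_i$. Its nodal function is $\phi_i(x)=\phi((x-a_i)/h)$, where $\phi$ is the pyramid of height one on $[-\frac12,\frac12]^2$.

Take $L=\lceil s/P\rceil\le C(1+s/p)$. Then $L\le P/\mu$ if $s\le cp^2$ and $p\ge C$. It suffices to treat the mask of all the points $a_i$, since stability constants do not increase on subsets. Let
$$
\sigma=1+\sum_i\theta_i\phi_i,\qquad \tau=1+\sum_i\theta'_i\phi_i
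$$
belong to $\Sigma$.

**(a)** Take $\nu=101$ and $d\varphi=3h^{-2}\phi(w/h)\,dw$. If $|\theta|_\infty,|\theta'|_\infty\le t$, then (3) gives
$$
\Big\|\Lambda_\tau-\Lambda_\sigma-\frac{h^2}3\mathcal B^\varphi_{\theta-\theta'}\Big\|_*\le Ct\,|\theta-\theta'|_\infty.
$$
For $t\le ce^{-C_4L}$, Proposition 1 absorbs the right-hand side. This proves (a).

**(b)** We first describe a single inclusion. For $t\in[c_0-1,c_1-1]$ and $\mathbf e\in\mathbb R^2$, let $w_{t,\mathbf e}$ be the finite-energy solution in $\mathbb R^2$ of
$$
\operatorname{div}\big((1+t\phi)F_{t,\mathbf e}\big)=0,\qquad F_{t,\mathbf e}=\mathbf e+\nabla w_{t,\mathbf e}.
$$
It satisfies $\|\nabla w_{t,\mathbf e}\|_{L^2}\le C|\mathbf e|$ and is harmonic outside the support of $\phi$. Normalizing it to vanish at infinity, we get
$$
|w_{t,\mathbf e}(x)|+|x|\,|\nabla w_{t,\mathbf e}(x)|\le C|\mathbf e|/|x|\qquad(|x|\ge1). \tag{10}
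$$
By the symmetries of the square,
$$
\int\phi\,F_{t,\mathbf e}\cdot F_{t',\mathbf e'}=\beta(t,t')\,\mathbf e\cdot\mathbf e'
$$
for a continuous symmetric scalar function $\beta$.

We claim that $\beta\ge c>0$. Fix a unit vector $\mathbf e$ and put $\Pi(t)=t\int\phi F_{t,\mathbf e}\cdot\mathbf e$. Testing the equation with $w_{t',\mathbf e}$ gives
$$
t\beta(t,t')=\Pi(t)-\int\nabla w_{t,\mathbf e}\cdot\nabla w_{t',\mathbf e}.
$$
Exchanging $t$ and $t'$ and subtracting, we find $(t-t')\beta(t,t')=\Pi(t)-\Pi(t')$. So $\beta(t,t')$ is an average of $\Pi'(r)=\beta(r,r)=\int\phi|F_{r,\mathbf e}|^2$. This integral is positive, because $\phi F_{r,\mathbf e}=0$ would force $\nabla w_{r,\mathbf e}=0$ and then $F_{r,\mathbf e}=\mathbf e\neq0$. The claim follows by compactness.

We now treat all inclusions together. Fix $I$, and put
$$
u=u_I,\qquad \mathbf e_i=\nabla u(a_i),\qquad W_i(x)=h\,w_{\theta_i,\mathbf e_i}\big((x-a_i)/h\big).
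$$
Let $\chi_i$ be translates of one smooth cutoff, equal to $1$ on $B(a_i,\frac14)$ and supported in $B_i$. Set $\tilde u=u+\sum_i\chi_iW_i$. With $\epsilon_i=\|\nabla u\|_{L^2(B_i)}$, interior estimates for harmonic functions and (10) give
$$
|\mathbf e_i|\le C\epsilon_i,\qquad
\|\nabla u-\mathbf e_i\|_{L^2(Q_i)}\le Ch^2\epsilon_i,\qquad
|W_i|+|\nabla W_i|\le Ch^2\epsilon_i\ \text{ on }\operatorname{supp}\nabla\chi_i.
$$

Let $(v,V)\in Y$, and let $v_i$ be $v$ minus its mean on $B_i$. Testing the equation for $W_i$ with $\chi_iv_i$ yields
$$
a_\sigma\big((\tilde u,U_I^1),(v,V)\big)-I\cdot V
=\sum_i\int_{B_i}\Big[\theta_i\phi_i(\nabla u-\mathbf e_i)\cdot\nabla v+W_i\nabla\chi_i\cdot\nabla v-v_i\nabla W_i\cdot\nabla\chi_i\Big].
$$
By the Poincaré and Cauchy–Schwarz inequalities, the right-hand side has modulus at most $Ch^2\|I\|\,\|\nabla v\|_{L^2}$. Hence
$$
\|\nabla u_I^\sigma-\nabla\tilde u\|_{L^2}\le Ch^2\|I\|.
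$$

Consider the field on $\bigcup_i Q_i$ that equals $F_{\theta_i,\mathbf e_i}((x-a_i)/h)$ on $Q_i$. Its $L^2$ norm is at most $Ch\|I\|$, and it differs from $\nabla u_I^\sigma$ by at most $Ch^2\|I\|$ in $L^2(\bigcup_iQ_i)$. The same holds for $\tau$ and $I'$. Substituting in (3), with $\varphi$ the point mass at $0$, we obtain
$$
\|\Lambda_\tau-\Lambda_\sigma-h^2\mathcal B^\varphi_{\tilde\theta}\|_*\le Ch^3|\theta-\theta'|_\infty,
\qquad \tilde\theta_i=\beta(\theta_i,\theta'_i)(\theta_i-\theta'_i).
$$
Proposition 1 now gives
$$
\|\Lambda_\tau-\Lambda_\sigma\|_*\ge h^2\big(ce^{-C_4L}-Ch\big)|\theta-\theta'|_\infty.
$$
Let $\nu$ be the first odd integer above a sufficiently large multiple of $e^{C_4L}$. Then $\kappa(S)\le e^{CL}$ and $n\le p^2e^{CL}$, which proves (b).

**(c)** Put $b=\log(1/\varepsilon)\in[\ell/2,\ell]$ and $L=\lfloor c\min\{p,b\}\rfloor$. For small $c$ and large $p$ we have $1\le L\le P/\mu$, and the full mask of $PL$ nodes in (b) satisfies $\kappa(S)\le\varepsilon^{-1/2}$.

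Choose the nodal values from a grid of step $3\sqrt\varepsilon$ in $[c_0,c_1]$. The resulting data are pairwise at least $3\varepsilon$ apart. Therefore
$$
H(\varepsilon)\ge PL\log\frac{c_1-c_0}{3\sqrt\varepsilon}\ge c\,p\,\ell\min\{p,\ell\}.\qquad∎
$$

## 7 Conclusions

In planar EIT, the best stability available to a support Oracle is governed by the number of unknowns per electrode. With stability constant at most $\bar\kappa\ge2$, a device with $p$ electrodes can determine at most $Cp\log\bar\kappa$ nodal values. On the square, this order is attained for $C\le\log\bar\kappa\le cp$. In particular, the RIP constant used in [15], normalized by the signal scale, must degenerate exponentially in $s/p$, however good the Oracle is.

Three restrictions should be kept in mind.

* The bounds count electrodes. They do not exclude recording only a few combinations of the data from a device with many electrodes.
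* Sharpness is up to constants in the exponent, and it is attained by special masks. Other masks can be much worse.
* We use that the body is planar and that each electrode is an arc. The three-dimensional problem is not treated here.

## References

1. A. Adler, R. Youmaran, W. R. B. Lionheart. A measure of the information content of EIT data. *Physiol. Meas.* 29, 2008.
2. G. S. Alberti, N. Aroua, A. Felisi, M. Santacesaria. Improved sample complexity for the Calderón problem with finite measurements. arXiv:2612.22476, 2026.
3. G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.
4. G. S. Alberti, M. Santacesaria. Infinite dimensional compressed sensing from anisotropic measurements and applications to inverse problems in PDE. *Appl. Comput. Harmon. Anal.* 50, 2021.
5. I. Babuška, R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.* 9, 2011.
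6. M. Bebendorf, W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.
7. E. J. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.
8. D. J. Cedio-Fengya, S. Moskow, M. S. Vogelius. Identification of conductivity imperfections of small diameter by boundary measurements. *Inverse Problems* 14, 1998.
9. R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
10. M. Di Cristo, L. Rondi. Examples of exponential instability for elliptic inverse problems. arXiv:math/0303126, 2003.
11. H. Garde, N. Hyvönen. Sharp exhaustive Lipschitz stability for a linearized Calderón problem. arXiv:2612.07951, 2026.
12. A. Grigor'yan, Y. Netrusov, S.-T. Yau. Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry* IX, 2004.
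13. B. Harrach. Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes. *Inverse Problems* 35, 2019.
14. H. Koch, A. Rüland, M. Salo. On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, 2021.
15. D. Lazzaro, S. Morigi, L. Ratti. Oracle-Net for nonlinear compressed sensing in Electrical Impedance Tomography reconstruction problems. arXiv:2404.06342, 2024.
16. A. Lechleiter, A. Rieder. Newton regularizations for impedance tomography: convergence by local injectivity. *Inverse Problems* 24, 2008.
17. P. Li. Harmonic sections of polynomial growth. *Math. Res. Lett.* 4, 1997.
18. N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.
19. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika* 40, 1993.
20. L. Rondi. A remark on a paper by Alessandrini and Vessella. *Adv. Appl. Math.* 36, 2006.
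21. L. Sarieddine, R. Jimenez. Singular value counts and metric entropy in Calderón's inverse conductivity problem. arXiv:2611.37652, 2026.
22. E. Somersalo, M. Cheney, D. Isaacson. Existence and uniqueness for electrode models for electric current computed tomography. *SIAM J. Appl. Math.* 52, 1992.
23. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## Appendix A. Proofs of the lemmas

### Proof of Lemma 1

Order the electrodes along $\partial\Omega$ and mark the initial endpoint of every $L$-th one, starting with the first. The set $Z$ of marks has $q=\lceil p/L\rceil\le2p/L$ points. If $q=1$, the single ring $\mathbb R^2$ suffices. Assume $q\ge2$, and put $d(x)=\operatorname{dist}(x,Z)$.

*Step 1: rings around clusters.* Call a nonempty set $X\subset Z$ a *cluster* if
$$
g_X:=\operatorname{dist}(X,Z\setminus X)>400\operatorname{diam}X,
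$$
where $g_Z=\infty$. Singletons are clusters. Two clusters are nested or disjoint: otherwise $g_X\le\operatorname{diam}X'$ and $g_{X'}\le\operatorname{diam}X$, which is impossible. Hence there are fewer than $2q$ clusters.

For each cluster choose $a_X\in X$ and set
$$
A_X=\{x:20\operatorname{diam}X\le|x-a_X|\le g_X/20\}.
$$
The ring $5A_X$ contains at most one mark.

Let $x\in5A_X$ and $t=|x-a_X|$. The points of $X$ are at distance between $3t/4$ and $5t/4$ from $x$. The other marks are at a positive distance of at least $3t$. Thus $X=Z\cap\overline B(x,2d(x))$ is determined by $x$, and the rings $5A_X$ are pairwise disjoint.

*Step 2: the remaining set.* Let $D=\mathbb R^2\setminus\bigcup_XA_X$. For $x\in D$, put $t=d(x)>0$ and let $w$ be a nearest mark. There is a mark $w'$ with
$$
t/100\le|w-w'|\le100t.
$$
Otherwise $X=Z\cap B(w,t/100)$ would satisfy $\operatorname{diam}X\le t/50$ and $g_X\ge99t$. It would then be a cluster with $x\in A_X$.

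Enumerate the marks so that each $w_i$ is a farthest one from its predecessors. Let $\delta_i$ be that distance, with $\delta_1=\infty$. The $\delta_i$ are nonincreasing, and every mark is at distance less than $t/300$ from the initial segment $\{w_i:\delta_i\ge t/300\}$.

So $w$ and $w'$ have distinct representatives in this segment. The later one, $w_i$, has $i\ge2$ and satisfies $t/300\le\delta_i\le101t$ and $|x-w_i|\le102t$. It follows that
$$
D\subset\bigcup_{i=2}^q\{x:\ d(x)\ge\delta_i/C,\ |x-w_i|\le C\delta_i\}. \tag{11}
$$

Take a maximal family of points $x_k\in D$ such that
$$
|x_k-x_l|\ge\min\{d(x_k),d(x_l)\}/20\qquad(k\ne l).
$$
Each set in (11) contains at most $C$ of them, so there are at most $Cq$ in total. By maximality, the discs $A_k=\overline B(x_k,d(x_k)/20)$ cover $D$. No $5A_k$ contains a mark. Let $\mathcal A$ consist of the rings $A_X$ and the discs $A_k$.

*Step 3: property (a).* On $2A_k$, the function $d$ is comparable to $d(x_k)$. By the separation of the centres, $2A_k$ meets at most $C$ discs $2A_l$.

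If $2A_k$ meets $2A_X$ at a point $x$, then $B(x,d(x)/2)\subset5A_X$. These discs are disjoint for different $X$, so an area comparison shows that at most $C$ clusters occur for each $k$. The rings $2A_X$ do not meet one another. This proves (a).

*Step 4: property (b).* The marks cut $\partial\Omega$ into $q$ arcs, each containing at most $L$ electrodes. Fix $A\in\mathcal A$, with centre $a$. Every arc has an endpoint outside $5A$. An arc that meets $4A$ therefore has length at least $\varrho/20$ inside $\overline B(a,5\varrho)$, for some edge radius $\varrho$. By (G1), there are at most $C$ such arcs.

*Step 5: property (c).* Let $\psi_A$ equal $1$ on $A$, vanish outside $2A$, and be affine in the radius in between. Then $|\nabla\psi_A|\le C/d$. Order $\mathcal A$ with the cluster rings first, and put
$$
\chi_A=\psi_A\prod_{A'\text{ before }A}(1-\psi_{A'}).
$$
These functions sum to $1$.

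For a cluster ring, $\chi_A=\psi_A$. Its gradient is supported in one annulus for each edge radius $\varrho$, and is at most $C/\varrho$ there. For a disc $A_k$ of radius $\varrho$, Step 3 gives $|\nabla\chi_{A_k}|\le C/\varrho$ on $2A_k$.

In each case the supporting set has diameter at most $4\varrho$, and its $\varrho/6$-neighbourhood lies in $3A$. Applying (G2) with $h=\varrho/(6C_\Omega)$ proves (c). ∎

### Proof of Lemma 2

Let $\mathcal H\subset\mathcal E_p$ be the subspace on which the $k$ voltages vanish. It has codimension at most $k$. Put $A_l=(3+l/L)A$ and $\mathcal Q_l(I)=e_I(A_l)$, so that
$$
\mathcal Q_0\le\mathcal Q_1\le\dots\le\mathcal Q_L\le\Lambda_\sigma
$$
as quadratic forms.

*Step 1: one layer.* Fix $1\le l\le L$. Let $\chi$ be the radial cutoff that equals $1$ on $A_{l-1}$, vanishes outside $A_{l-1/2}$, and is affine in the radius in between. For $I\in\mathcal H$ and $u=u_I^\sigma$, test (2) with $(\chi u,0)$. Since the relevant voltages vanish,
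$$
\mathcal Q_{l-1}(I)\le\int_\Omega\sigma\chi|\nabla u|^2+\sum_j\frac1{z_j}\int_{E_j}\chi u^2=-\int_\Omega\sigma\,u\,\nabla u\cdot\nabla\chi. \tag{12}
$$

The gradient of $\chi$ is supported in one annulus for each edge radius $\varrho$. That annulus has radius comparable to $\varrho$ and width comparable to $\varrho/L$. Its distance from the complement of $A_l$ is at least $\varrho/(32L)$, and $|\nabla\chi|\le CL/\varrho$ on it.

Apply (G2) to these annuli with step $h=\lambda\varrho/L$, where $\lambda>0$ is small. After at most $C\lambda^{-2}L$ linear conditions, the right-hand side of (12) is at most $C\lambda\mathcal Q_l(I)$. Fix $\lambda$ so that $C\lambda\le e^{-4}$. We obtain a positive integer $N\le CL$ such that, for each $l$,
$$
\mathcal Q_{l-1}\le e^{-4}\mathcal Q_l\quad\text{on a subspace of }\mathcal H\text{ of codimension at most }N. \tag{13}
$$

*Step 2: all layers.* Suppose that $\mathcal Q_0$ has at least $2N$ eigenvalues larger than $e^{-2L}$, relative to $\Lambda_\sigma$ on $\mathcal H$. Restrict all the forms to the span of $2N$ corresponding eigenvectors. They are positive definite there, and
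$$
\det\mathcal Q_0>e^{-4NL}\det\Lambda_\sigma\ge e^{-4NL}\det\mathcal Q_L.
$$

On this span, the eigenvalues of $\mathcal Q_{l-1}$ relative to $\mathcal Q_l$ are at most $1$. By (13) and the min–max principle, at least $N$ of them are at most $e^{-4}$. Thus $\det\mathcal Q_{l-1}\le e^{-4N}\det\mathcal Q_l$. Multiplying over $l$ contradicts the preceding inequality.

So fewer than $2N$ eigenvalues exceed $e^{-2L}$. The span of the remaining eigenvectors is the required subspace $\mathcal N$. ∎

## Appendix B. Proof of Proposition 1

All constants in this proof are absolute. In particular, they do not depend on $\mu_0$, which is chosen at the end. Matrix norms are Euclidean operator norms.

*Step 1: test currents.* Put $\xi_k=\pi k/P$ and
$$
I^k_j=\mu^{-1}\cos(\xi_kt_j),\qquad P\le k<4P.
$$
We assume $\mu_0\ge4$ and use the discrete orthogonality
$$
\sum_{j=1}^p\cos(\xi_kt_j)\cos(\xi_{k'}t_j)=\frac p2\,\delta_{kk'}\qquad(0<k<p,\ 0\le k'<p). \tag{14}
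$$
In particular, $I^k\in\mathcal E_p$.

For $I=\sum_k\gamma_kI^k$, put $f=2\mu\sum_jI_j\mathbf 1_{E_j}$. By (14), $\|f\|_{L^2}^2=P|\gamma|^2$, and $f$ is orthogonal to $\cos(\xi_{k'}x)$ for $0\le k'<P$. For $(v,V)\in Y$,
$$
I\cdot V=\sum_j\int_{E_j}f\,(V_j-v)+\int_0^Pf(x)\,v(x,0)\,dx.
$$
The cosine coefficients $v_k(y)$ of $v$ with $k\ge P$ satisfy the one-dimensional trace bound
$$
v_k(0)^2\le C\int_0^P\big(v_k'^2+\xi_k^2v_k^2\big)\,dy.
$$
Both terms of $I\cdot V$ are therefore bounded by $C\|f\|_{L^2}$ times the $a_1$-norm of $(v,V)$. Hence
$$
\Big\|\sum_k\gamma_kI^k\Big\|^2\le CP|\gamma|^2. \tag{15}
$$

*Step 2: their potentials.* The Neumann datum of $u_I$ on the bottom side is $g_I=\sum_j(U_j-u_I)\mathbf 1_{E_j}$, where $U=U_I^1$. It satisfies $\int_{E_j}g_I=I_j$ and $\|g_I\|_{L^2}\le\|I\|$.

Reflect $u_{I^k}$ evenly in $x$. The result solves the electrode problem on the cylinder $(\mathbb R/2P\mathbb Z)\times(0,P)$, with $2p$ equally spaced electrodes and currents $\mu^{-1}\cos(\xi_kt_j)$. By translation invariance and uniqueness,
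$$
g_{I^k}(x+1/\mu)+g_{I^k}(x-1/\mu)=2\cos(\xi_k/\mu)\,g_{I^k}(x).
$$
Consequently $g_{I^k}$ is the sum of a term $b_k\cos(\xi_kx)$ and of cosine modes with frequency at least $\pi\mu$.

In the formula $b_k=\frac2P\int_0^P g_{I^k}\cos(\xi_kx)\,dx$, replace $x$ by $t_j$ on each $E_j$. By (14) and (15),
$$
|b_k-1|\le\frac C{\mu P}\|g_{I^k}\|_{L^1}\le\frac C\mu\le\frac12
$$
if $\mu_0$ is large.

Set $I_\gamma=\sum_k\gamma_kI^k/b_k$, so that $\|I_\gamma\|^2\le CP|\gamma|^2$. The Neumann datum $\cos(\xi x)$ produces the potential
$$
\frac{\cosh\xi(P-y)}{\xi\sinh\xi P}\cos(\xi x).
$$
We can therefore write $u_{I_\gamma}=v_\gamma+r_\gamma$, with both terms harmonic, where
$$
v_\gamma=\sum_k\gamma_k\xi_k^{-1}e^{-\xi_ky}\cos(\xi_kx),\qquad \|\nabla v_\gamma\|_{L^2(\Omega)}\le C\sqrt P\,|\gamma|.
$$
Up to an additive constant, the remainder consists of the high frequencies and of the reflection at $y=P$. Parseval's identity and $P\ge\mu L$ give
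$$
\|\nabla r_\gamma\|_{L^2(\Omega\cap\{y>L\})}\le C\big(e^{-\pi\mu L}+e^{-\pi P}\big)\sqrt P\,|\gamma|\le Ce^{-\pi\mu L}\sqrt P\,|\gamma|. \tag{16}
$$

*Step 3: reduction to a matrix.* For $P\le k,k'<4P$, define
$$
M_{kk'}=\frac1P\sum_{j,l}\theta_{jl}\cos\big((\xi_k-\xi_{k'})x_j\big)\,e^{-(\xi_k+\xi_{k'})y_l}.
$$
Put also
$$
T_w=\operatorname{diag}\big(e^{\mathrm i\xi_k(w_1+\mathrm iw_2)}\big),\qquad M^\varphi=\int T_wMT_w^*\,d\varphi(w).
$$
Since $\|T_w-\mathrm{Id}\|\le e^{4\pi/100}-1<1/5$, we have $\|M^\varphi\|\ge\|M\|/2$.

Because $\varphi$ is even in $w_1$, the matrix $M^\varphi$ is real. For the same reason, replacing the potentials by $v_\gamma,v_{\gamma'}$ in $\mathcal B^\varphi_\theta(I_\gamma,I_{\gamma'})$ gives exactly $P\,\gamma^TM^\varphi\gamma'$.

For any harmonic function $v$, the mean value property gives
$$
\sum_i\sup_{B(a_i,1/4)}|\nabla v|^2\le C\|\nabla v\|^2_{L^2(\Omega\cap\{y>L\})}.
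$$
Together with (16), this bounds the error made in the replacement, and yields
$$
\|M\|\le C\|\mathcal B_\theta^\varphi\|_*+Ce^{-\pi\mu L}|\theta|_\infty. \tag{17}
$$

*Step 4: inversion.* For $0\le k,k'<2P$, put
$$
(\Gamma_l)_{kk'}=\frac1P\sum_j\theta_{jl}\cos\frac{\pi(k-k')x_j}P,\qquad D_l=\operatorname{diag}\big(e^{-\pi ky_l/P}\big).
$$
The $2P$ vectors $(2P)^{-1/2}(e^{\pm\mathrm i\pi kx_j/P})_k$ are orthonormal eigenvectors of $\Gamma_l$, with eigenvalues $\theta_{jl}$. Hence $\|\Gamma_l\|=\max_j|\theta_{jl}|$. Also, $\|D_l^{-1}\|\le e^{4\pi L}$.

For $0\le r<L$, let
$$
k_r=P+r\lfloor P/L\rfloor\le2P,\qquad \lambda_r=e^{-2\pi k_r/P}\in[e^{-4\pi},e^{-2\pi}].
$$
The principal block of $M$ with indices $k_r,\dots,k_r+2P-1$ equals
$$
\lambda_r^{L+1/2}\sum_{l=0}^{L-1}\lambda_r^{\,l}\,D_l\Gamma_lD_l,
$$
and its norm is at most $\|M\|$.

We have $|\lambda_r-\lambda_{r'}|\ge c|r-r'|/L$. The coefficients of the Lagrange polynomials for these $L$ nodes are therefore bounded by
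$$
\frac{2^{L-1}(L/c)^{L-1}}{r!\,(L-1-r)!}\le e^{CL}.
$$
Interpolation gives $\|D_l\Gamma_lD_l\|\le e^{CL}\|M\|$ for every $l$. Consequently
$$
|\theta|_\infty\le e^{C_5L}\|M\|
$$
with an absolute constant $C_5$.

Finally, choose $\mu_0$ so large that $Ce^{(C_5-\pi\mu_0)L}\le1/2$ for all $L\ge1$. The last term of (17) is then absorbed, and $|\theta|_\infty\le e^{C_4L}\|\mathcal B^\varphi_\theta\|_*$ follows. ∎
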